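# Solving convex-constrained monotone equations with approximate projections whose errors do not vanish

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how accurately one has to project onto a closed convex set $C$ in order to find a zero in $C$ of a continuous monotone map $F:\mathbb R^n\to\mathbb R^n$, assuming that one exists. We give a framework that computes one approximate projection per iteration. Its feasible iterates converge to a solution whenever the projection tolerances satisfy $\varepsilon_k=o(k)$, so the tolerances may be constant or even unbounded. In particular, one linear minimization per iteration suffices when $C$ is compact. Given a bound $\rho$ on the initial distance to a solution and a fixed tolerance $\varepsilon\le\rho^2$, the $k$-th iterate has residual $O(\omega(\rho/k+\sqrt{\varepsilon/k}))$. Here $\omega$ is the modulus of continuity of $F$ on a ball around that solution, and the method does not need to know it. For every concave modulus, this bound is optimal up to an absolute constant among deterministic methods that use $k$ such projections, provided the dimension may grow with $k$. The lower bound for the term $\sqrt{\varepsilon/k}$ also holds for randomized methods.

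**Keywords:** Monotone nonlinear equations; approximate projection; linear minimization oracle; global convergence; oracle complexity.

## 1 Introduction

Let $C\subset\mathbb R^n$ be closed and convex. Let $F:\mathbb R^n\to\mathbb R^n$ be continuous and monotone, that is, $\langle F(x)-F(y),x-y\rangle\ge0$ for all $x,y$. Our problem is to

$$\text{find } x_*\in C \text{ with } F(x_*)=0. \tag{1}$$

Throughout, its solution set $C^*$ is supposed to be nonempty.

Most methods for (1) descend from the hyperplane projection method of Solodov and Svaiter [20] and project onto $C$ at every iteration; see [8] for a recent example. Since projections can be expensive, Gonçalves and Menezes [7] replaced them by approximate projections, which the conditional gradient (CondG) method [5] can compute. Their main result [7, Theorem 3] is that the iterates converge to a solution for all search directions satisfying two safeguard conditions. An inertial framework with approximate projections was later given in [22], and extragradient methods with inexact projections for variational inequalities in [4].

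The tolerances in [4, 7] shrink with the steps. In [7] they are at most a fraction of the squared steplength, and the Fejér inequality behind the proof makes them summable. The worst-case cost of an iteration therefore grows without bound. No rate is stated in [7]. For Lipschitz $F$ and compact $C$, combining its Fejér inequality with the usual CondG estimate [11] gives $O(\zeta^{-4})$ linear minimizations to reach $\|F(x)\|\le\zeta$.

Methods with one linear minimization per iteration are known for nonsmooth convex minimization [1] and for monotone variational inequalities [9, 10, 12]. Their guarantees do not solve (1). For instance, if $F$ is the rotation of the plane by $\pi/2$ and $C$ is a segment through the origin, then every point of $C$ solves the variational inequality, but only the origin is a zero.

We show that, with a different iteration, the projections never have to become accurate. We keep the assumptions on $F$ and $C$, the notion of approximate projection and the direction safeguards of [7], and prove the following.

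* The whole sequence of feasible iterates converges to a solution whenever $\varepsilon_k=o(k)$, and the residual of the current iterate satisfies an explicit bound (Theorem 6). For our framework, $o(k)$ cannot be replaced by $O(k)$.
* If a bound $\rho\ge\operatorname{dist}(x_0,C^*)$ is known and $\varepsilon_k\le\varepsilon\le\rho^2$, the residual is $O(\omega(\rho/k+\sqrt{\varepsilon/k}))$, where $\omega$ is a local modulus of continuity of $F$ (Corollary 7). For Lipschitz $F$ and compact $C$, this gives $O(\zeta^{-2})$ linear minimizations together with $O(\zeta^{-2})$ evaluations of $F$.
* In high dimension, no deterministic method improves on this rate by more than a constant factor, for any concave modulus and any $\varepsilon\in[0,\rho^2]$. This is so even if $F$ is known completely. The term due to the tolerance cannot be improved by randomization either (Theorem 9).

To our knowledge, neither convergence for (1) under nonvanishing tolerances nor the optimal dependence on a fixed tolerance has appeared before. The ideas that we borrow are identified in Remark 1 and in Section 5.

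Section 2 collects notation and elementary facts. Section 3 states and analyzes the framework, and Section 4 specializes it. The lower bounds are proved in Section 5, and Section 6 concludes.

## 2 Notation and preliminary results

All norms are Euclidean. The projection $P_H$ onto a nonempty closed convex set $H$ satisfies

$$\|P_H(y)-u\|^2\le\|y-u\|^2-\|y-P_H(y)\|^2,\qquad u\in H. \tag{2}$$

The modulus of continuity of $F$ on a closed ball $\mathcal B$ is

$$\omega(t):=\max\{\|F(a)-F(b)\|:\ a,b\in\mathcal B,\ \|a-b\|\le t\}.$$

It is nondecreasing and tends to $0$ as $t\downarrow0$. Cutting a segment into pieces of length at most $t$ shows that

$$\omega(s)\le\lceil s/t\rceil\,\omega(t)\le(1+s/t)\,\omega(t),\qquad s\ge0,\ t>0. \tag{3}$$

The following notion is [7, Definition 1] for the identity matrix.

**Definition 1.** Let $\varepsilon\ge0$. A point $v$ is an *$\varepsilon$-approximate projection* of $w\in\mathbb R^n$ onto $C$ if

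$$v\in C\qquad\text{and}\qquad\langle w-v,u-v\rangle\le\varepsilon\quad\text{for all }u\in C. \tag{4}$$

The exact projection satisfies (4) for every $\varepsilon\ge0$. On a compact set, a large enough tolerance can be met with a single linear minimization, wherever $w$ lies.

**Lemma 1.** *Suppose that $C$ is compact with diameter at most $D$, and let $x_0\in C$. Then every minimizer $v$ of $\langle x_0-w,\cdot\rangle$ over $C$ is a $D^2$-approximate projection of $w$.*

*Proof.* For $u\in C$ we have $\langle w-v,u-v\rangle=\langle w-x_0,u-v\rangle+\langle x_0-v,u-v\rangle\le0+D^2$. □

## 3 A framework with nonvanishing tolerances

Each approximate projection supplies a point of $C$ and a half-space containing $C$. The framework averages the points to form its feasible iterates, and it takes extragradient-type steps in the half-space. The discrepancy between these two processes is accumulated and added to the next point to be projected.

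**Framework 1.**

**Step 0.** Choose $x_0\in C$, $0<\eta_1\le\eta_2$, $\rho>0$, $\theta>0$, $M\in\{1,2,\dots\}\cup\{\infty\}$ and tolerances $\varepsilon_k\ge0$. Define

$$q:=\eta_2/\eta_1,\qquad \ell_k:=\min\{k,M\},\qquad \delta_k:=\rho/\sqrt{k\ell_k}.$$

Set $y_1=x_0$, $s_1=0$, $i=0$, $S=0$ and $k=1$.

**Step 1.** Compute an $\varepsilon_k$-approximate projection $v_k$ of $w_k:=y_k+s_k/k$ onto $C$. Set $p_k:=w_k-v_k$ and

$$x_k:=x_{k-1}+\frac{2}{k+1}(v_k-x_{k-1}),\qquad H_k:=\{u:\ \langle p_k,u-v_k\rangle\le\varepsilon_k+\delta_k\|p_k\|\}.$$

**Step 2.** Set $m:=(i+1)^2\ell_k$, $\ \tau:=2^{-i}\theta\ell_k/(m+1)$ and $y^0:=P_{H_k}(y_k)$.

**Step 3.** For $j=0,\dots,m-1$, do the following. Choose $d^j$ with

$$\langle F(y^j),d^j\rangle\le-\eta_1\|F(y^j)\|^2,\qquad \|d^j\|\le\eta_2\|F(y^j)\|, \tag{5}$$

and compute

$$z^j:=y^j+\frac{\tau}{\eta_1}d^j,\qquad y^{j+1}:=P_{H_k}\big(y^j-\tau F(z^j)\big),$$

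$$\Delta^j:=\max\Big\{0,\ \tau^2\|F(z^j)\|^2-2\tau\langle F(z^j),y^j-z^j\rangle+\frac{\|y^j-z^j\|^2}{4q^2}\Big\}.$$

Set $S\leftarrow S+\Delta^j$. If $S>\rho^2/(i+1)^2$, leave the loop, set $i\leftarrow i+1$ and $S\leftarrow0$, and return to Step 2.

**Step 4.** With $\lambda_j:=\dfrac{2(m-j)}{m(m+1)}$, set

$$b_k:=\sum_{j=0}^{m-1}\lambda_jz^j,\qquad y_{k+1}:=\frac1m\sum_{j=1}^m\frac{y^0+y^j}{2},\qquad s_{k+1}:=s_k+k(b_k-v_k).$$

**Step 5.** Increase $k$ by one, keep $i$ and $S$, and return to Step 1.

**Remark 1.** (i) Conditions (5) are the safeguards of [7]. They hold, for instance, for $d^j=-\eta_1F(y^j)$. As in [7], $F$ is also evaluated outside $C$.

(ii) The set $C$ is accessed only in Step 1. The set $H_k$ is a half-space or $\mathbb R^n$, so $P_{H_k}$ is explicit. By (4),

$$\operatorname{dist}(u,C)\le\delta_k\quad\Longrightarrow\quad u\in H_k. \tag{6}$$

(iii) The vector $s_k$ plays the role of the dual variable of Asgari and Neely [1], who couple a feasible and an unconstrained sequence in nonsmooth convex minimization; see also [21]. Controlling such a sum through half-spaces is the idea of Blackwell's approachability theorem [2]. Step 3 is a variant of the extragradient step [13], with half-spaces in place of $C$ as in [3, 6], and its averaged analysis follows [16]. Allowing slack in the stepsize test is an idea from universal gradient methods [18].

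We call $i$ the *level*, one execution of Step 3 a *pass*, the work done for one index $j$ a *trial step*, and $\Delta^j$ its *defect*. A pass that reaches Step 4 is *accepted*. For the accepted pass of iteration $k$, let $i_k$ be its level and $E_k$ the sum of its defects, and put

$$h_k:=\tau(m+1)=2^{-i_k}\theta\ell_k,\qquad G_k(u):=\sum_{j=0}^{m-1}\lambda_j\langle F(z^j),z^j-u\rangle.$$

The weights $\lambda_j$ are positive and sum to one. Monotonicity therefore gives

$$G_k(u)\ge\langle F(u),b_k-u\rangle\quad\text{for all }u;\qquad\text{in particular, } G_k\ge0\text{ on }C^*. \tag{7}$$

For the rest of this section, fix $x_*\in C^*$ and let

$$R:=\big(\|x_0-x_*\|^2+2\rho^2\big)^{1/2}.$$

Let $\omega$ be the modulus of continuity of $F$ on the closed ball $\mathcal B$ with center $x_*$ and radius $70qR$. Note that $\delta_k$ is nonincreasing, $\rho/k\le\delta_k\le\rho\le R/\sqrt2$, and $k/\ell_k$ is nondecreasing.

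We first examine a single trial step.

**Lemma 2.** *Consider a trial step of iteration $k$.*

*(a) For every $u\in H_k$,*

$$\|y^{j+1}-u\|^2\le\|y^j-u\|^2-2\tau\langle F(z^j),z^j-u\rangle-\frac{\|y^j-z^j\|^2}{4q^2}+\Delta^j.$$

*(b) If $\|y^j-x_*\|\le R$, $\ 0<t\le R$ and $\tau\omega(t)\le t/(4q^2)$, then $\Delta^j\le t^2$.*

*Proof.* Write $y=y^j$, $z=z^j$ and $e=y-z$. By (2),

$$\|y^{j+1}-u\|^2\le\|y-u\|^2-2\tau\langle F(z),z-u\rangle-2\tau\langle F(z),e\rangle+\tau^2\|F(z)\|^2,$$

and (a) follows from the definition of $\Delta^j$.

For (b), put $a=\tau F(y)$ and $r=\tau F(z)-a$. By (5), $\langle a,e\rangle\ge\|a\|^2$ and $\|e\|\le q\|a\|$. Hence $\|a-e\|^2\le(q^2-1)\|a\|^2$.

Since $F(x_*)=0$, (3) gives $\|a\|\le(t+R)/(4q^2)$. Thus $\|e\|\le R/2$ and $z\in\mathcal B$. A second use of (3) gives $\|r\|\le(t+\|e\|)/(4q^2)$. Therefore

$$\begin{aligned}
\|a+r\|^2-2\langle a+r,e\rangle&=\|a\|^2-2\langle a,e\rangle+2\langle r,a-e\rangle+\|r\|^2\\
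&\le-\|a\|^2+2\sqrt{q^2-1}\,\|a\|\|r\|+\|r\|^2\\
&\le-\tfrac12\|a\|^2+2q^2\|r\|^2\\
&\le-\frac{\|e\|^2}{2q^2}+\frac{t^2+\|e\|^2}{4q^2}.
\end{aligned}$$

Adding $\|e\|^2/(4q^2)$ shows that $\Delta^j\le t^2/(4q^2)\le t^2$. □

The averaging in Step 4 produces a decrease that controls $b_k-y_k$, however long the pass is.

**Lemma 3.** *If iteration $k$ is completed, then there is $Q_k\ge0$ such that*

$$\|y_{k+1}-u\|^2\le\|y_k-u\|^2-\frac{h_k}{2}G_k(u)-Q_k+E_k\qquad\text{for all }u\in H_k, \tag{8}$$

*and*

$$\|b_k-y_k\|^2\le17q^2Q_k,\qquad \operatorname{dist}(b_k,H_k)\le4q\sqrt{Q_k/\ell_k}. \tag{9}$$

*Proof.* For the accepted pass, define

$$U:=\frac1m\sum_{j=1}^m\|y^j-y^0\|^2,\qquad V:=\sum_{j=0}^{m-1}\lambda_j\|y^j-z^j\|^2,$$

$$Q_k:=\|y_k-y^0\|^2+\frac U4+\frac{(m+1)V}{16q^2}.$$

Convexity of the squared norm and the parallelogram identity give

$$\|y_{k+1}-u\|^2\le\frac12\|y^0-u\|^2+\frac1{2m}\sum_{j=1}^m\|y^j-u\|^2-\frac U4.$$

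We bound each $\|y^j-u\|^2$ by summing Lemma 2(a) over the first $j$ trial steps. For any numbers $c_l$,

$$\frac1m\sum_{j=1}^m\sum_{l=0}^{j-1}c_l=\frac{m+1}2\sum_{l=0}^{m-1}\lambda_lc_l.$$

Consequently,

$$\|y_{k+1}-u\|^2\le\|y^0-u\|^2-\frac{h_k}2G_k(u)-\frac{(m+1)V}{16q^2}-\frac U4+E_k.$$

Applying (2) to $y^0=P_{H_k}(y_k)$ yields (8).

Since $\lambda_j\le2/m$, we have $\|b_k-y_k\|\le\|y_k-y^0\|+\sqrt{2U}+\sqrt V$. By the Cauchy–Schwarz inequality and $m+1\ge2$, the square of this sum is at most $(1+8+8q^2)Q_k\le17q^2Q_k$.

Finally, $\sum_j\lambda_jy^j\in H_k$. Hence $\operatorname{dist}(b_k,H_k)^2\le V\le16q^2Q_k/\ell_k$. □

We next show that the framework is well defined and that the level does not rise too far. Put

$$\Omega_k:=\max\{\delta_k/\theta,\ 8q^2\omega(\delta_k)\}.$$

**Lemma 4.** *For any tolerances, every iteration ends after finitely many passes. Moreover, for all $k\ge1$,*

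$$\sum_{l\ge1}E_l\le2\rho^2,\qquad\sum_{l\ge1}Q_l\le R^2,\qquad\|y_k-x_*\|\le R,\qquad\|b_k-x_*\|\le6qR, \tag{10}$$

*and*

$$2^{i_k}\delta_k/\theta\le\Omega_k. \tag{11}$$

*Proof.* At level $i$, the trial steps that do not raise the level have total defect at most $\rho^2/(i+1)^2$. Over all levels, their total defect is thus at most $2\rho^2$. They include all trial steps of accepted passes.

Take $u=x_*$, which lies in every $H_k$ by (6) and satisfies $\langle F(z),z-x_*\rangle\ge0$ for all $z$. Apply (8) to the completed iterations, and apply (2) and Lemma 2(a) to the current pass. This shows that every $y_k$, and every point $y^j$ from which a trial step starts, lies within distance $R$ of $x_*$.

Suppose that iteration $k$ has been reached and that level $i$ is left during one of the first $k$ iterations. Each iteration starts at most one pass at this level. Hence at most $(i+1)^2k\ell_k$ trial steps were made at level $i$. Their defects add up to more than $\rho^2/(i+1)^2$, so one of them exceeds $t^2$, where $t:=\delta_k/(i+1)^2$.

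The stepsize of that trial step satisfies $\tau\le2^{-i}\theta/(i+1)^2$. By Lemma 2(b),

$$\frac{2^{-i}\theta\,\omega(\delta_k)}{(i+1)^2}\ge\tau\omega(t)>\frac{\delta_k}{4q^2(i+1)^2}.$$

It follows that $2^{i+1}\delta_k/\theta<8q^2\omega(\delta_k)$. Only finitely many $i$ satisfy this inequality, so iteration $k$ ends. Taking $i=i_k-1$ proves (11) when $i_k\ge1$, and (11) is trivial when $i_k=0$.

Summing (8) with $u=x_*$ gives $\sum_lQ_l\le R^2$. Then (9) gives $\|b_k-x_*\|\le R+\sqrt{17}\,qR\le6qR$. □

The tolerances enter the estimates only through the next lemma. Define

$$A_k:=\frac{k(k+1)}2,\qquad\bar b_k:=\frac1{A_k}\sum_{l=1}^kl\,b_l,$$

$$\nu_k:=\frac1{k^2}\Big(\sum_{l=1}^kl^2\varepsilon_l\Big)^{1/2},\qquad t_k:=\frac{18qR}{\sqrt{k\ell_k}}+3\nu_k.$$

**Lemma 5.** *For all $k\ge1$, we have $x_k\in C$ and $\|\bar b_k-x_k\|\le t_k$.*

*Proof.* By induction, $x_k=A_k^{-1}\sum_{l\le k}l\,v_l$. Thus $x_k\in C$ and $\bar b_k-x_k=s_{k+1}/A_k$.

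Steps 1 and 4 give

$$s_k/k=p_k+(v_k-y_k),\qquad s_{k+1}/k=p_k+(b_k-y_k).$$

Therefore

$$\frac{\|s_{k+1}\|^2-\|s_k\|^2}{k^2}=2\langle p_k,b_k-v_k\rangle+\|b_k-y_k\|^2-\|v_k-y_k\|^2.$$

Let $\beta_k:=\delta_k+\operatorname{dist}(b_k,H_k)$. By the definition of $H_k$,

$$\langle p_k,b_k-v_k\rangle\le\varepsilon_k+\beta_k\|p_k\|\le\varepsilon_k+\beta_k\|s_k\|/k+\beta_k\|v_k-y_k\|.$$

Using $2\beta_k\|v_k-y_k\|-\|v_k-y_k\|^2\le\beta_k^2$ and (9), we obtain

$$\|s_{k+1}\|^2\le(\|s_k\|+k\beta_k)^2+k^2(2\varepsilon_k+17q^2Q_k).$$

For $a,b,c\ge0$ we have $(a+\sqrt b)^2+c\le(a+\sqrt{b+c})^2$. Since $s_1=0$, induction and (10) give

$$\|s_{k+1}\|\le\sum_{l\le k}l\beta_l+\Big(\sum_{l\le k}l^2(2\varepsilon_l+17q^2Q_l)\Big)^{1/2}\le\sum_{l\le k}l\beta_l+\sqrt2\,k^2\nu_k+\sqrt{17}\,qRk.$$

Because $l/\ell_l$ is nondecreasing, (9), (10) and the Cauchy–Schwarz inequality yield

$$\sum_{l\le k}l\beta_l\le\rho\sum_{l\le k}\sqrt{l/\ell_l}+4qR\Big(\sum_{l\le k}l^2/\ell_l\Big)^{1/2}\le\frac{(\rho+4qR)k^2}{\sqrt{k\ell_k}}.$$

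Now divide by $A_k\ge k^2/2$. The claim follows from $1/k\le1/\sqrt{k\ell_k}$, $\ \rho\le R/\sqrt2$ and $2(1/\sqrt2+4+\sqrt{17})<18$. □

We can now prove the main result.

**Theorem 6.** *Let $F:\mathbb R^n\to\mathbb R^n$ be continuous and monotone, let $C$ be closed and convex, and suppose that $C^*\ne\emptyset$. For any choice of parameters in Step 0, Framework 1 generates a sequence $\{x_k\}\subset C$ with the following properties.*

*(a) For every $k\ge1$ with $\nu_k\le R$,*

$$\|F(x_k)\|\le3\,\omega(2t_k)+166\,q\,(R/\rho)^2\,\Omega_k. \tag{12}$$

*(b) If $\varepsilon_k/k\to0$, then $\{x_k\}$ converges to a solution of (1).*

*(c) Apart from any work spent on choosing directions, the first $k$ iterations evaluate $F$ at most $2(k+i_k)(i_k+1)^2\ell_k$ times. Here $i_k=O(\log k)$, and $\{i_k\}$ is bounded if $F$ is Lipschitz on $\mathcal B$.*

*Proof.* (a) Fix $k$ and consider the affine function

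$$\Gamma(u):=\frac1{A_k}\sum_{l\le k}l\,G_l(u).$$

Let $g$ denote its gradient. We bound $\Gamma$ near $C$, deduce a bound on $g$, and then test $\Gamma$ at a point near $x_k$.

Suppose that $\operatorname{dist}(u,C)\le\delta_k$. By (6), $u\in H_l$ for all $l\le k$. Hence (8) gives

$$l\,G_l(u)\le c_l\big(\|y_l-u\|^2-\|y_{l+1}-u\|^2+E_l\big),\qquad c_l:=\frac{2l}{h_l}=\frac{2^{i_l+1}\,l}{\theta\ell_l}.$$

The sequence $c_l$ is nondecreasing. Summation by parts and (10) therefore give

$$A_k\Gamma(u)\le c_k\Big(\max_{l\le k}\|y_l-u\|^2+2\rho^2\Big).$$

By (11) and $1/(k\ell_k)=\delta_k^2/\rho^2$, we have $c_k/A_k\le4\delta_k\Omega_k/\rho^2$. Thus

$$\Gamma(u)\le\frac{4\delta_k\Omega_k}{\rho^2}\Big((R+\|u-x_*\|)^2+R^2\Big)\qquad\text{whenever }\operatorname{dist}(u,C)\le\delta_k. \tag{13}$$

If $g\ne0$, apply (13) to $u=x_*+\delta_kg/\|g\|$. By (7), $\Gamma(u)=\Gamma(x_*)+\delta_k\|g\|\ge\delta_k\|g\|$. Since $\delta_k\le R$, we get in all cases

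$$\|g\|\le20(R/\rho)^2\Omega_k. \tag{14}$$

The assumption $\nu_k\le R$ gives $t_k\le21qR$. By (10) and Lemma 5, $\|x_k-x_*\|\le27qR$. Also, $t_k\ge18\sqrt2\,q\delta_k\ge25q\delta_k$. Applying (13) to $x_k\in C$, we find

$$\frac{\Gamma(x_k)}{t_k}\le\frac{4(28^2+1)q^2}{25q}(R/\rho)^2\Omega_k\le126\,q\,(R/\rho)^2\Omega_k. \tag{15}$$

We may assume that $F(x_k)\ne0$. Let $u:=x_k-2t_kF(x_k)/\|F(x_k)\|$. Then $\|u-x_*\|\le69qR$, so $u$ and $x_k$ both lie in $\mathcal B$. Lemma 5 gives

$$\|\bar b_k-u\|\le3t_k,\qquad\langle F(x_k),\bar b_k-u\rangle\ge t_k\|F(x_k)\|.$$

Together with (7), these imply

$$t_k\|F(x_k)\|-3t_k\,\omega(2t_k)\le\langle F(u),\bar b_k-u\rangle\le\Gamma(u)\le\Gamma(x_k)+2t_k\|g\|.$$

Dividing by $t_k$ and using (14) and (15) proves (12).

(b) If $\varepsilon_k=o(k)$, then $\sum_{l\le k}l^2\varepsilon_l=o(k^4)$, so $\nu_k\to0$ and $t_k\to0$. Also $\Omega_k\to0$. By (a), $F(x_k)\to0$. By (10) and Lemma 5, $\{x_k\}$ is bounded. Its cluster points therefore exist and belong to $C^*$.

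We finish with the usual argument for averages of quasi-Fejér sequences; compare [19]. By (7), (8) and $\sum_kE_k<\infty$, the sequence $\|y_k-u\|$ converges for every $u\in C^*$. Let $x'$ and $x''$ be cluster points of $\{x_k\}$. Expanding $\|y_k-x'\|^2-\|y_k-x''\|^2$ shows that $\langle y_k,x'-x''\rangle$ converges.

By (9) and (10), $b_k-y_k\to0$. Hence $\langle b_k,x'-x''\rangle$ converges, and so do its weighted means $\langle\bar b_k,x'-x''\rangle$. By Lemma 5, $\langle x_k,x'-x''\rangle$ converges as well. Its limit equals both $\langle x',x'-x''\rangle$ and $\langle x'',x'-x''\rangle$, so $x'=x''$.

(c) The first $k$ iterations contain $k$ accepted passes and $i_k$ other passes. Each has at most $(i_k+1)^2\ell_k$ trial steps, and each trial step uses two evaluations. By (11),

$$2^{i_k}\le\max\{1,\ 8q^2\theta\,\omega(\delta_k)/\delta_k\}.$$

The quotient $\omega(\delta_k)/\delta_k$ is at most $k\,\omega(\rho)/\rho$. It is at most $L$ if $F$ is $L$-Lipschitz on $\mathcal B$. □

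**Remark 2.** In part (b), $o(k)$ cannot be replaced by $O(k)$. For any $a>0$, take

$$C=[0,a],\quad F(x)=x-a,\quad x_0=0,\quad\rho=a,\quad\eta_1=\eta_2=1,\quad\varepsilon_k=6a^2k.$$

By (10), $|y_k|\le3a$ and $|b_k|\le12a$. If $v_l=0$ for all $l<k$, then $w_k\le3a+6a(k-1)\le6ak$, so $v_k=0$ satisfies (4). The framework may therefore produce $x_k=0$ for all $k$, whereas $C^*=\{a\}$.

## 4 Some instances of Framework 1

Any direction $d^j=-B^{-1}F(y^j)$ satisfies (5) if $B$ is symmetric with spectrum in $[1/\eta_2,1/\eta_1]$, and $B$ may change at every trial step. This covers steepest descent directions, as well as spectral and quasi-Newton directions with such bounds; see [7, Section 4]. We now specialize the tolerances, keeping the notation $x_*$, $R$, $\mathcal B$ and $\omega$ of Section 3.

**1) A fixed tolerance.** For $\varepsilon\ge0$, put

$$\sigma_k:=\frac\rho k+\sqrt{\frac\varepsilon k}.$$

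**Corollary 7.** *In the setting of Theorem 6, suppose that $F(x_0)\ne0$, $\ \|x_0-x_*\|\le\rho$ and $\varepsilon_k\le\varepsilon\le\rho^2$ for all $k$. Take $\theta=\rho/\|F(x_0)\|$ and $M=\lceil\rho^2/\varepsilon\rceil$, with $M=\infty$ if $\varepsilon=0$. Then $\{x_k\}$ converges to a solution of (1), and*

$$\|F(x_k)\|\le4200\,q^3\,\omega(\sigma_k)\qquad\text{for all }k\ge1.$$

*Proof.* We have $R^2\le3\rho^2$, $\ \nu_k\le\sqrt{\varepsilon/k}\le R$ and $\delta_k=\max\{\rho/k,\rho/\sqrt{kM}\}\le\sigma_k$. Hence $t_k\le35q\sigma_k$, and (3) gives $\omega(2t_k)\le71q\,\omega(\sigma_k)$.

By (3) again, $\|F(x_0)\|\le(1+\rho/\delta_k)\omega(\delta_k)$. Thus $\delta_k/\theta\le2\omega(\delta_k)$ and $\Omega_k\le8q^2\omega(\sigma_k)$. Inserting these estimates in (12) gives the constant $213q+3984q^3\le4200q^3$. Convergence follows from Theorem 6(b). □

These parameters do not involve $\omega$. If a Lipschitz constant $L$ of $F$ on $\mathcal B$ is known, one may take $\theta=1/L$ instead. Then $\Omega_k\le8q^2L\delta_k$ and $2^{i_k}\le8q^2$, and the same computation gives $\|F(x_k)\|\le4200q^3L\sigma_k$. Moreover, $\delta_k\ge\sigma_k/3$, so $k\ell_k\le9\rho^2/\sigma_k^2$. A residual $\zeta\le L\rho$ is then reached with

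$$O\Big(\frac{L\rho}\zeta+\frac{L^2\varepsilon}{\zeta^2}\Big)\ \text{approximate projections and}\ \ O\Big(\frac{L^2\rho^2}{\zeta^2}\Big)\ \text{evaluations of }F,$$

where the constants depend only on $q$.

**2) One linear minimization per iteration.** For compact $C$, the inner CondG loop of [7] is no longer needed.

**Corollary 8.** *In the setting of Theorem 6, let $C$ be compact with diameter at most $D$, and let $F(x_0)\ne0$. Take $\rho=D$, $\ \theta=D/\|F(x_0)\|$, $\ M=1$, $\ \varepsilon_k=D^2$ and*

$$v_k\in\operatorname*{argmin}_{u\in C}\,\langle x_0-w_k,u\rangle.$$

*Then $\{x_k\}$ converges to a solution of (1), and $\|F(x_k)\|\le8400\,q^3\,\omega(D/\sqrt k)$ for all $k\ge1$. The first $k$ iterations use $k$ linear minimizations and $O(k\log^2k)$ evaluations of $F$. If $F$ is locally Lipschitz, they use $O(k)$ evaluations.*

*Proof.* By Lemma 1, $v_k$ is admissible in Step 1. Apply Corollary 7 with $\sigma_k\le2D/\sqrt k$, and then (3) and Theorem 6(c). □

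For example, if $F$ is locally Hölder continuous with exponent $\alpha\in(0,1]$, this method has residual $O(k^{-\alpha/2})$ without knowing $\alpha$.

**3) Growing tolerances.** Let $F(x_0)\ne0$, $M=1$ and $\varepsilon_k=O(k^\gamma)$ with $0\le\gamma<1$. Then $t_k=O(k^{-(1-\gamma)/2})$, and (3) gives $\delta_k=O(\omega(\delta_k))$. By Theorem 6, the iterates converge to a solution and $\|F(x_k)\|=O(\omega(k^{-(1-\gamma)/2}))$. Here $\rho$ and $\theta$ are arbitrary, and $C$ may be unbounded.

## 5 Lower bounds

We now show that the rates in Corollaries 7 and 8 cannot be improved in high dimension.

In this section, a *method* is given $F$ completely, together with $\rho$, $\varepsilon$ and the feasible point $x_0=0$. It learns about $C$ only through an oracle that returns an $\varepsilon$-approximate projection of any query point. After at most $k$ queries it outputs a point $\hat x$. Neither the queries nor the output have to lie in any span or convex hull.

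Let $\varphi:[0,\infty)\to[0,\infty)$ be continuous, concave and nondecreasing, with $\varphi(0)=0$. A pair $(F,C)$, in any dimension, is *admissible* if

* $F$ is monotone and $\|F(a)-F(b)\|\le\varphi(\|a-b\|)$ for all $a,b$;
* $C$ is closed and convex, and it contains $0$ and a zero of $F$ of norm at most $\rho$.

Part (a) below adds hidden labels to the simplex example of [11, 14], which removes the convex hull restriction on the method. Part (b) adapts the classical chain construction and resisting oracle [15, 17].

**Theorem 9.** *Let $\rho>0$, $\ 0\le\varepsilon\le\rho^2$ and $k\ge1$.*

*(a) For every randomized method, there are an admissible pair and an oracle such that, with probability at least $7/8$, either $\hat x\notin C$ or $\|F(\hat x)\|\ge\varphi(\sqrt{\varepsilon/k})/24$. Here $C$ is a polytope of diameter at most $\sqrt\varepsilon$. The same conclusion holds for methods that make $k$ calls to a linear minimization oracle.*

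*(b) For every deterministic method, there is an admissible pair such that, even with exact projections, either $\hat x\notin C$ or $\|F(\hat x)\|\ge\varphi(\rho/k)/18$.*

*Consequently, every deterministic method that always returns a feasible point has worst-case residual at least $\varphi(\sigma_k)/48$.*

*Proof.* Both constructions use the map

$$\Psi(a):=\frac{\varphi(\|a\|)}{3}\,\frac a{\|a\|},\qquad\Psi(0):=0.$$

It is the gradient of the convex function $\frac13\int_0^{\|a\|}\varphi$, so it is monotone.

We claim that $\|\Psi(a)-\Psi(b)\|\le\varphi(t)$, where $t=\|a-b\|$. This is clear if $a$ or $b$ is zero. Otherwise, assume that $\|a\|\ge\|b\|$ and put $\gamma:=\frac12\big\|a/\|a\|-b/\|b\|\big\|\le1$. The identity $t^2=(\|a\|-\|b\|)^2+4\gamma^2\|a\|\|b\|$ gives $\gamma\|b\|\le t$. By concavity,

$$3\|\Psi(a)-\Psi(b)\|\le\varphi(\|a\|)-\varphi(\|b\|)+2\gamma\varphi(\|b\|)\le\varphi(t)+2\varphi(\gamma\|b\|)\le3\varphi(t),$$

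which proves the claim.

(a) The case $\varepsilon=0$ is trivial, so let $\varepsilon>0$. Put $N=8k$ and $\beta=\sqrt\varepsilon/2$. Let $e_1,\dots,e_N$ be the standard basis of $\mathbb R^N$, and let $c=N^{-1}\sum_ie_i$. We work in $\mathbb R^N\times\mathbb R^{N\times N}$, with the Frobenius norm on the second factor. For each map $\pi:\{1,\dots,N\}\to\{1,\dots,N\}$, define

$$F(a,B):=(\Psi(a-\beta c),0),\qquad C_\pi:=\operatorname{conv}\Big(\{0\}\cup\{\beta(e_i,e_ie_{\pi(i)}^T):\ 1\le i\le N\}\Big).$$

The map $F$ does not depend on $\pi$. The set $C_\pi$ has diameter $2\beta=\sqrt\varepsilon\le\rho$, and the mean of its nonzero vertices is a zero of $F$. So $(F,C_\pi)$ is admissible.

Let the oracle answer a query $w$ with a vertex maximizing $\langle w,\cdot\rangle$, breaking ties by a fixed rule. Up to the sign of $w$, this is a linear minimization oracle. By Lemma 1, it also returns $\varepsilon$-approximate projections.

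Call a point $(a,B)$ *good for $\pi$* if it lies in $C_\pi$ and $\|a-\beta c\|<\beta/\sqrt{2N}$. In that case more than $N/2$ coordinates $a_i$ are nonzero. Moreover, $B=\sum_ia_ie_ie_{\pi(i)}^T$, so $B$ determines $\pi(i)$ for each of these indices. A given point is therefore good for at most $N^{N/2}$ of the $N^N$ maps $\pi$.

Over all $\pi$, the oracle has only $N^2+1$ possible answers. A deterministic method thus has at most $(N^2+1)^k\le N^{3k}$ possible outputs. For uniformly random $\pi$, its output is good with probability at most

$$N^{3k-N/2}=N^{-k}\le1/8.$$

Conditioning on the random choices of a randomized method gives the same bound for it. Hence the bound holds for some fixed $\pi$.

A feasible output that is not good satisfies

$$\|F(\hat x)\|\ge\tfrac13\varphi\big(\beta/\sqrt{2N}\big)=\tfrac13\varphi\big(\tfrac18\sqrt{\varepsilon/k}\big)\ge\tfrac1{24}\varphi\big(\sqrt{\varepsilon/k}\big).$$

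(b) Put $N=k+2$, $\ \beta=\rho/\sqrt{2N}$ and $d=3k+3$. Fix a unit vector $u_1\in\mathbb R^d$. On $\mathbb R^d\times\mathbb R^d$, define

$$T(a,b):=\frac{b-a}{\sqrt2},\qquad F(x):=T^T\,\Psi\Big(Tx-\frac{\beta u_1}{\sqrt2}\Big).$$

Since $TT^T=I$, the map $F$ is monotone and has modulus at most $\varphi$. For orthonormal vectors $u_1,\dots,u_N$, let $C$ be the orthogonal complement of the mutually orthogonal vectors

$$(u_1,0)\qquad\text{and}\qquad(u_{i+1},-u_i),\quad1\le i<N. \tag{16}$$

The point $\beta\big(\sum_{i=2}^Nu_i,\sum_{i=1}^Nu_i\big)$ lies in $C$, is a zero of $F$, and has norm at most $\rho$. So $(F,C)$ is admissible.

We may assume that exactly $k$ queries are made, and we choose the $u_i$ as the method runs. When query $j$ arrives, choose $u_{j+1}$ orthogonal to $u_1,\dots,u_j$ and to both components of the first $j$ queries. When the output $\hat x=(\hat a,\hat b)$ is produced, choose $u_N$ orthogonal to $u_1,\dots,u_{k+1}$, to both components of all queries, and to $\hat b$. These choices are possible because $d>3k+2$.

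Query $j$ is orthogonal to the vectors $(u_{i+1},-u_i)$ with $i\ge j+1$. Its projection onto $C$ is therefore determined by $u_1,\dots,u_{j+1}$. Thus each answer can be given when the query is made, and all answers agree with the final set $C$.

If $\hat x\in C$, then orthogonality to the vectors (16) gives

$$\sum_{i=1}^N\langle\hat b-\hat a-\beta u_1,u_i\rangle=\langle\hat b,u_N\rangle-\langle\hat a,u_1\rangle-\beta=-\beta.$$

Hence

$$\Big\|T\hat x-\frac{\beta u_1}{\sqrt2}\Big\|\ge\frac\beta{\sqrt{2N}}=\frac\rho{2N}\ge\frac\rho{6k},$$

and so $\|F(\hat x)\|\ge\varphi(\rho/k)/18$.

The last assertion of the theorem follows from (a), (b) and $\varphi(\sigma_k)\le2\max\{\varphi(\rho/k),\varphi(\sqrt{\varepsilon/k})\}$. □

For admissible pairs we have $\omega\le\varphi$. Combining Theorem 9 with Corollary 7 for $q=1$, the best worst-case residual of a deterministic method with feasible output, over all dimensions, is

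$$\Theta\Big(\varphi\Big(\frac\rho k+\sqrt{\frac\varepsilon k}\Big)\Big),\qquad0\le\varepsilon\le\rho^2,$$

with absolute constants.

## 6 Final remarks

Under the assumptions of [7], problem (1) can be solved with approximate projections whose tolerances are merely $o(k)$. On compact sets this reduces the work on $C$ to one linear minimization per iteration. For a fixed tolerance $\varepsilon\le\rho^2$, the resulting dimension-free rate is optimal among deterministic methods for every concave modulus of continuity. In particular, over a budget of $k$ projections, tolerance $\rho^2/k$ gives the same worst-case order as exact projections.

These results concern the new iteration and say nothing about the algorithm of [7] run with larger tolerances. The lower bounds count accesses to $C$, and we do not claim that the number of evaluations of $F$ is optimal. The constants have not been optimized, and the framework has not been tested numerically.

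## References

[1] K. Asgari and M. J. Neely. Projection-free non-smooth convex programming. arXiv:2208.05127.

[2] D. Blackwell. An analog of the minimax theorem for vector payoffs. *Pacific J. Math.*, 6:1–8, 1956.

[3] Y. Censor, A. Gibali, and S. Reich. The subgradient extragradient method for solving variational inequalities in Hilbert space. *J. Optim. Theory Appl.*, 148:318–335, 2011.

[4] R. Díaz Millán, O. P. Ferreira, and J. Ugon. Extragradient method with feasible inexact projection to variational inequality problem. arXiv:2309.00648.

[5] M. Frank and P. Wolfe. An algorithm for quadratic programming. *Nav. Res. Logist. Q.*, 3:95–110, 1956.

[6] M. Fukushima. A relaxed projection method for variational inequalities. *Math. Program.*, 35:58–70, 1986.

[7] M. L. N. Gonçalves and T. C. Menezes. A framework for convex-constrained monotone nonlinear equations and its special cases. Preprint, Optimization Online, 2021.

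[8] K. Hamiss, M. Alshahrani, and M. N. Syed. Spectral conjugate gradient projection methods for large-scale monotone equations without Lipschitz continuity. arXiv:2605.15570.

[9] T. Harks. Last-iterate convergence of Frank–Wolfe for nonlinear variational inequalities on polytopes. arXiv:2610.17127.

[10] M. Hough. Convergence of the Frank–Wolfe algorithm for monotone variational inequalities. arXiv:2603.12104.

[11] M. Jaggi. Revisiting Frank–Wolfe: projection-free sparse convex optimization. In *Proc. ICML*, 2013.

[12] A. Juditsky and A. Nemirovski. Solving variational inequalities with monotone operators on domains given by linear minimization oracles. arXiv:1312.1073.

[13] G. M. Korpelevich. The extragradient method for finding saddle points and other problems. *Ekonom. Mat. Metody*, 12:747–756, 1976.

[14] G. Lan. The complexity of large-scale convex programming under a linear optimization oracle. arXiv:1309.5550.

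[15] A. S. Nemirovsky and D. B. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[16] A. Nemirovski. Prox-method with rate of convergence $O(1/t)$ for variational inequalities with Lipschitz continuous monotone operators and smooth convex-concave saddle point problems. *SIAM J. Optim.*, 15:229–251, 2004.

[17] Yu. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

[18] Yu. Nesterov. Universal gradient methods for convex optimization problems. *Math. Program.*, 152:381–404, 2015.

[19] G. B. Passty. Ergodic convergence to a zero of the sum of monotone operators in Hilbert space. *J. Math. Anal. Appl.*, 72:383–390, 1979.

[20] M. V. Solodov and B. F. Svaiter. A globally convergent inexact Newton method for systems of monotone equations. In *Reformulation: Nonsmooth, Piecewise Smooth, Semismooth and Smoothing Methods*, pages 355–369. Kluwer, 1999.

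[21] K. K. Thekumparampil, P. Jain, P. Netrapalli, and S. Oh. Projection efficient subgradient method and optimal nonsmooth Frank–Wolfe method. In *Proc. NeurIPS*, 2020.

[22] A unified derivative-free projection framework for convex-constrained nonlinear equations. *J. Optim. Theory Appl.*, 208(1), article 11.
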